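\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\hid}{\mathrm{hid}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Orthogonal initialization trains tanh networks\\ of any depth at a fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With orthogonal initialization, gradient descent trains deep linear networks at a width that does not depend on the depth. We prove that this also holds for a nonlinear model: the plain tanh network, without skip connections or normalization layers. If the width exceeds a threshold that depends only on the data and the failure probability, gradient descent on all layers converges linearly, at a rate independent of the depth. The tangent kernel stays close to its infinite-width value, uniformly in depth and in time. The result covers output scales from the standard one down to a large constant times the mean-field one, where the features move by an amount independent of both width and depth. With Gaussian weights of the same variance, training takes a time exponential in depth/width. The feature speed formula of Chizat and Netrapalli relates the size of feature updates to their angle with the backward pass. We also show that this angle stays non-degenerate throughout training. Our estimates rest on an uncertainty principle between the neuron bases of different layers.
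\end{abstract}

\section{Introduction}

Very deep networks without skip connections can be trained if their weight matrices are initialized as random orthogonal matrices~\cite{saxe,pennington}. With the tanh activation, this recipe has been pushed to $10{,}000$ layers~\cite{xiao}. For \emph{linear} networks, Hu, Xiao and Pennington~\cite{hu} explained its benefit: the width needed by gradient descent (GD) is independent of the depth under orthogonal initialization, while it grows about linearly with the depth under Gaussian initialization. To our knowledge, whether this separation holds for nonlinear networks has remained open. The infinite-width limit cannot decide it, because at fixed depth both initializations have the same Neural Tangent Kernel (NTK)~\cite{huang}.

We prove the separation for tanh networks. It is suggested heuristically by the \emph{feature speed formula} of Chizat and Netrapalli~\cite{cn}, according to which features move at a speed equal to the loss decay divided by the norm of the backward pass and by the cosine of the \emph{backward-feature angle} (BFA) $\theta$. At width $m$ and standard output scale, a unit decrease of the loss thus changes the features by a relative amount of order $1/(\cos(\theta)\sqrt m)$. They found that $\cos(\theta)$ is of order $L^{-1/2}$ in Gaussian ReLU networks of depth $L$, which points to a width of order $L$. One may therefore expect the depth to leave the width requirement when $\cos(\theta)$ stays bounded below, at finite width and during the whole of training.

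\paragraph{Contributions}
\begin{itemize}
\item We prove global convergence of GD for orthogonally initialized tanh networks, with a width and a number of steps that do not depend on the depth, not even logarithmically (Thm.~\ref{thm:main}). The same theorem bounds the BFA at every step and gives matching upper and lower bounds, in terms of width and depth, on the feature updates.
\item We show that the NTK stays close to a deterministic kernel, uniformly in depth and time. Its large width and large depth limits commute, and the joint limit is positive definite (Cor.~\ref{cor:commute}).
\item For Gaussian initialization, we prove that GD needs $\exp(cL/m)$ steps once $L/m$ exceeds a logarithm, for any layerwise learning rates up to $\exp(cL/m)$ (Thm.~\ref{thm:gauss}).
\item In Section~\ref{sec:backward}, we develop the tools that carry estimates from initialization to the trained network. An uncertainty principle implies that all nearby networks have decaying Jacobians (Lem.~\ref{lem:contract}) and that feature updates cannot concentrate on a few neurons in many layers (Prop.~\ref{prop:stable}).
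\end{itemize}

\paragraph{Related work}
The closest result is~\cite{hu}, which builds on the analyses of deep linear networks in~\cite{duhu,shamir}. Our Gaussian lower bound adapts the strategy of~\cite{shamir,hu}. For orthogonal tanh networks, Day, Kahn and Roberts~\cite{day} computed that the fluctuations of the preactivations at initialization do not grow with depth, to leading order in $1/m$, and observed numerically that those of the NTK saturate. We obtain depth-uniform bounds at finite width, including during training. The infinite-width asymptotics of critical tanh networks in Lem.~\ref{lem:mf} are essentially known~\cite{ryh}.

Convergence theorems for nonlinear networks without skip connections and with standard random weights require a width exponential~\cite{du} or polynomial~\cite{allenzhu} in $L$. Polynomial dependence is still present in recent work~\cite{zhou}. For Gaussian ReLU networks the NTK is random and evolves when $L$ is comparable to $m$~\cite{hanin,seleznova}; see~\cite{matveev} for convolutional networks. Depth-independent widths are known for suitably scaled residual networks~\cite{marion}, whose width and depth limits commute at initialization~\cite{hayou}, and for a specially designed initialization with linearly independent inputs~\cite{chatterjee}.

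Our final induction over GD steps is the usual one for wide networks~\cite{jacot,du,lazy}. The uncertainty principle for random orthogonal matrices is also classical, see~\cite{lv}. What is new is its use to obtain stability estimates that are uniform in depth.

\paragraph{Notations}
We write $[a:b]$ for the integers from $a$ to $b$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|x\|_\rms=\|x\|/\sqrt{k}$ for $x\in\RR^k$. Gradients carry the Euclidean (Frobenius) norm, and $\odot$ is the entrywise product. A kernel is identified with its matrix on the training inputs. The letters $c,C$ denote positive absolute constants and $C_\delta$ depends only on $\delta$. They may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

\section{Main results}\label{sec:results}

Let $x_1,\dots,x_n\in\RR^m$ be unit vectors (inputs of lower dimension are padded with zeros) with labels $y_i\in[-1,1]$. With $\phi=\tanh$ and $L,m\geq2$, consider the network
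\begin{equation}\label{eq:net}
g_0=\sqrt m\,x,\qquad f_\ell=W_\ell g_{\ell-1},\qquad g_\ell=\phi(f_\ell),\qquad F(w,x)=\sigma\sqrt L\;a^\top g_L ,
\end{equation}
where $\ell\in[1:L]$ and the parameters are $w=(W_1,\dots,W_L,a)$. The \emph{orthogonal initialization} $w^0$ draws the $W^0_\ell$ from the Haar measure on $O(m)$ and $a^0$ uniformly on the unit sphere, all independently.

We will see that $\|g_L\|_\rms$ is of order $L^{-1/2}$, which the factor $\sqrt L$ compensates. Hence $\sigma=1$ is the standard scale, with an initial output of order one, and $\sigma\propto m^{-1/2}$ is the mean-field scale. We set $M=\sigma^2m$. All layers are trained with the same learning rate:
\begin{equation}\label{eq:gd}
w^{t+1}=w^t-\frac{\eta}{ML}\nabla\Ll(w^t),\qquad \Ll(w)=\frac12\sum_{i=1}^n(F(w,x_i)-y_i)^2 .
\end{equation}
We denote by $e^t=(F(w^t,x_i)-y_i)_i$ the residual and by $\hat\Theta(w)_{ij}=\frac1{ML}\nabla F(w,x_i)^\top\nabla F(w,x_j)$ the normalized NTK.

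\paragraph{Infinite-width kernels}
For unit vectors $x,x'$, let $q_0=1$ and $r_0=x^\top x'$. Let $Q_\ell$ be the $2\times2$ matrix with diagonal entries $q_\ell$ and off-diagonal entries $r_\ell$. With $(u,u')\sim\Nn(0,Q_{\ell-1})$, define recursively
\[
q_\ell=\E\,\phi(u)^2,\qquad r_\ell=\E\,\phi(u)\phi(u'),\qquad \chi_\ell=\E\,\phi'(u)\phi'(u').
\]
Set $\pi_{k,\ell}=\prod_{j=k+1}^\ell\chi_j$. The infinite-width NTK and the part of it due to the hidden layers are
\[
\Theta_L(x,x')=\sum_{k=0}^L\pi_{k,L}\,r_k,\qquad \Theta^\hid_L(x,x')=\sum_{k=0}^{L-1}\pi_{k,L}\,r_k .
\]
Our only assumption on the data is that the matrix $(r_1(x_i,x_j))_{ij}$ has smallest eigenvalue $\lambda>0$. This quantity concerns a single layer and satisfies $\lambda\le1$. It is positive whenever no two inputs are parallel~\cite{du}.

\paragraph{The backward-feature angle}
Let $G^t=(g_L(w^t,x_i))_i\in\RR^{nm}$ collect the last-layer features, and let $B^t=(\sigma\sqrt L\,e^t_i\,a^t)_i$ be the gradient of the loss with respect to them. The BFA $\theta^t$ is the angle between $G^{t+1}-G^t$ and $-B^t$. For a finite step, the feature speed formula reads
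\begin{equation}\label{eq:fsf}
\cos(\theta^t)\,\|B^t\|\,\|G^{t+1}-G^t\|=-(B^t)^\top(G^{t+1}-G^t).
\end{equation}
The observation of~\cite{cn} is that, to first order in $\eta$, the right-hand side is the loss decay due to $W_1,\dots,W_L$, a sum of squares in which nothing cancels.

\begin{theorem}[Orthogonal initialization]\label{thm:main}
There is an absolute constant $c_*>0$ and, for each $\delta\in(0,1)$, a constant $C_\delta$ with the following property. Let $0<\sigma\le1$, $0<\eta\le c_*/n$ and
\begin{equation}\label{eq:width}
M=\sigma^2m\ \ge\ C_\delta\,(n/\lambda)^4\log^3(2n/\lambda).
\end{equation}
Then for every depth $L\ge2$, with probability at least $1-\delta$, the following hold for all $t\geq0$.
\begin{itemize}
\item[(i)] \textbf{Convergence.} $\|e^t\|\le(1-c_*\eta\lambda)^t\|e^0\|$, and $\|e^0\|_\rms\le C_\delta$.
\item[(ii)] \textbf{Kernel.} $\|\hat\Theta(w^t)-\Theta_L\|\le C_\delta\,n^2\lambda^{-1}M^{-1/2}\log^{3/2}M$.
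\item[(iii)] \textbf{Angle and feature speed.} If $e^t\ne0$, then $\cos(\theta^t)\ge\lambda/(C_\delta n)$ and
\[
\frac{\lambda}{C_\delta}\cdot\frac{\eta\|e^t\|_\rms}{\sqrt M}\ \le\ \frac{\|G^{t+1}-G^t\|}{\|G^0\|}\ \le\ C_\delta n\cdot\frac{\eta\|e^t\|_\rms}{\sqrt M}.
\]
\end{itemize}
\end{theorem}

For $\sigma=1$, Eq.~\eqref{eq:width} is a condition on the width in which the depth does not appear. With $\eta=c_*/n$, the residual shrinks by a factor $\epsilon$ in $O((n/\lambda)\log(1/\epsilon))$ steps. One may also fix $M$ and take $\sigma=\sqrt{M/m}$. In that case (iii) shows that the relative feature updates neither vanish nor explode as $m$ and $L$ grow, at arbitrary relative rates. Note that the theorem does not reduce to training the output layer: by Lem.~\ref{lem:mf} below, each layer accounts for a fraction of order $1/L$ of the trace of $\Theta_L$.

\begin{corollary}[Width and depth limits commute]\label{cor:commute}
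The limit $\gamma_\infty=\lim_\ell r_\ell/q_\ell$ exists and satisfies $\gamma_\infty\succeq c\lambda I$. Fix $n$, the inner products $x_i^\top x_j$ and $\eta\le c_*/n$. If $\sigma\le1$ and $M,L\to\infty$ in any manner, then $\sup_t\|\hat\Theta(w^t)-\gamma_\infty/2\|\to0$ in probability.
\end{corollary}

Gaussian matrices with the same entrywise variance behave very differently.

\begin{theorem}[Gaussian initialization]\label{thm:gauss}
There are absolute constants $c,C>0$ with the following property. Let the $W^0_\ell$ have independent $\Nn(0,1/m)$ entries, let $\|a^0\|=1$ and $y_i\in\{-1,1\}$, and assume $L\ge Cm\log(nL/\delta)$. With probability at least $1-\delta$, for any $\sigma\le\exp(cL/m)$ and any learning rates in $[0,\exp(cL/m)]$, possibly depending on the layer and the step, GD satisfies $\Ll(w^t)\ge n/8$ for all $t\le\exp(cL/m)$.
\end{theorem}

Sections~\ref{sec:forward} to~\ref{sec:convergence} prove Thm.~\ref{thm:main}. The estimates that concern only the initialization are proved in App.~\ref{app:init}, together with Cor.~\ref{cor:commute}. Thm.~\ref{thm:gauss} is proved in App.~\ref{app:gauss}.

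\section{The forward pass at initialization}\label{sec:forward}

\subsection{Rotating the layers}

Let $U_0=I$ and $U_\ell=W^0_\ell\cdots W^0_1$. The matrices $U_1,\dots,U_L$ are independent and Haar distributed. We denote by $\Ff_\ell$ the $\sigma$-field generated by the first $\ell$ of them. For any parameter $w$, write
\[
W_\ell=U_\ell(I+A_\ell)U_{\ell-1}^\top,\qquad h_\ell=U_\ell^\top g_\ell .
\]
The map $W_\ell\mapsto A_\ell$ is an isometry, so GD is the same in both sets of variables, and $A_\ell^0=0$. The forward pass becomes $f_\ell=U_\ell(I+A_\ell)h_{\ell-1}$ and $h_\ell=U_\ell^\top\phi(f_\ell)$. Each layer now acts on the same space and applies the nonlinearity in its own random basis.

For a given input, the layer-to-layer Jacobians are
\[
J_{k,\ell}=\frac{\partial h_\ell}{\partial h_k}=S_\ell(I+A_\ell)\cdots S_{k+1}(I+A_{k+1}),\qquad S_\ell=U_\ell^\top\mathrm{diag}(\phi'(f_\ell))U_\ell ,
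\]
with $0\preceq S_\ell\preceq I$. The backward pass is $z_L=U_L^\top a$, $b_\ell=S_\ell z_\ell$ and $z_{\ell-1}=(I+A_\ell)^\top b_\ell$. Thus $z_\ell=J_{\ell,L}^\top z_L$ and
\begin{equation}\label{eq:grad}
\nabla_{A_\ell}F=\sigma\sqrt L\;b_\ell h_{\ell-1}^\top,\qquad \nabla_aF=\sigma\sqrt L\;g_L .
\end{equation}
A superscript $0$ denotes a value at $w^0$. The vector $z_L^0$ is uniform on the sphere and independent of $\Ff_L$.

\subsection{Norms and correlations}

We first describe the infinite-width quantities.

\begin{lemma}\label{lem:mf}
Uniformly over the inputs, $q_\ell\asymp1/(\ell+1)$ and $\pi_{k,\ell}\asymp(k+1)/(\ell+1)$. As $k\to\infty$, we have $kq_k\to1/2$ and $\pi_{k,\ell}(\ell+1)/(k+1)\to1$, uniformly in $\ell\ge k$. There are absolute constants $c_0,C_0>0$ such that, for all $L\geq2$,
\[
c_0\lambda I\preceq\Theta_L^\hid\preceq\Theta_L\preceq C_0nI .
\]
\end{lemma}

At finite width, set $\hat q_\ell=\|h^0_\ell(x)\|^2/m$ and $\hat r_\ell=h^0_\ell(x)^\top h_\ell^0(x')/m$. Let $\Ee_\ell\in\Ff_\ell$ be the event that $\hat q_k\ge1/(4(k+1))$ for all $k\le\ell$ and all training inputs, and let $\Ee=\Ee_L$.

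\begin{lemma}\label{lem:norm}
We always have $\hat q_\ell\le\min\{1,\frac{3}{2(\ell+1)}\}$. Moreover, $\|1/\hat q_\ell\|_{L^8}\le C(\ell+1)$ and $\PP(\Ee)\ge1-Cn/m$.
\end{lemma}

\begin{proposition}\label{prop:gram}
For all $\ell\geq0$ and all unit vectors $x,x'$, possibly equal,
\[
\|\hat r_\ell-r_\ell\|_{L^2}\le\frac{C\log m}{(\ell+1)\sqrt m}.
\]
\end{proposition}

The relative error therefore does not accumulate with depth. The reason is that an orthogonal matrix preserves inner products exactly. All fluctuations come from the nonlinear part of $\phi$, whose relative size at layer $\ell$ is of order $1/\ell$.

\section{Controlling the backward pass during training}\label{sec:backward}

Two obstacles remain before we can bound the BFA along training. First, layer $\ell$ enters the feature speed with a weight $\|h_{\ell-1}\|^2_\rms\asymp1/\ell$. The trivial bound $\|J_{\ell,L}\|\le C$ would thus lose a factor $\log L$, and we need the Jacobians of the \emph{trained} network to decay. Second, the feature updates depend on the weights, and they could concentrate on the neurons where the backward pass is large. One geometric fact handles both.

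\subsection{An uncertainty principle across layers}

For $I\subset[1:m]$, let $P_{v,I}=U_v^\top\mathrm{diag}(\one_I)U_v$ be the projection onto the neurons $I$ of layer $v$. The next lemma says that no vector is concentrated on a few neurons in several layers at once.

\begin{lemma}\label{lem:up}
For each $\Bb\subset[1:L]$ there is a random variable $\mu_\Bb\ge0$, which is a function of $(U_v)_{v\in\Bb}$ and satisfies $\E\mu_\Bb\le C|\Bb|$, such that
\[
\Big\|\sum_{v\in\Bb}P_{v,I_v}\Big\|\le1+\alpha^{1/4}\mu_\Bb
\]
simultaneously for all $\alpha\in(0,1]$ and all sets $I_v$ with $|I_v|\le\alpha m$.
\end{lemma}

\begin{proof}
For an orthogonal matrix $O$, let $\mu(O)=\max_{k}(m/k)^{1/4}\max_{|I|=|I'|=k}\|O_{I,I'}\|$, where $O_{I,I'}$ is a submatrix. If $O$ is Haar and $u,u'$ are unit vectors, then $\PP(|u^\top Ou'|>s)\le2\exp(-ms^2/2)$. Taking a $1/4$-net with at most $9^k$ points on each support of size $k$ gives
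\[
\PP(\mu(O)>s)\le\sum_{k=1}^m2\,(9em/k)^{2k}\exp\big(-s^2\sqrt{km}/8\big).
\]
Since $2k\log(9em/k)\le C\sqrt{km}$, this is at most $\sum_k2\exp(-s^2k/16)$ for $s\ge C$. Hence $\E\mu(O)^2\le C$.

Put $\mu_\Bb^2=\sum_{v\ne v'\in\Bb}\mu(U_vU_{v'}^\top)^2$. The sum of the projections has the same norm as the block matrix $(P_{v,I_v}P_{v',I_{v'}})_{v,v'}$. The diagonal blocks have norm at most $1$, and the block $(v,v')$ has norm at most $\alpha^{1/4}\mu(U_vU_{v'}^\top)$. The off-diagonal part therefore has norm at most $\alpha^{1/4}\mu_\Bb$.
\end{proof}

\subsection{Decay of the Jacobians}

\begin{lemma}\label{lem:contract}
There are absolute constants $c_1,\nu\in(0,1/2)$ such that the following holds when $m\ge Cn$. For $0\le k\le\ell\le L$ there are $\Ff_\ell$-measurable variables $\omega_{k,\ell}\in(0,1]$ with
\[
\E\,\omega_{k,\ell}\le C\Big(\frac{k+1}{\ell+1}\Big)^{2\nu},
\]
such that on $\Ee_\ell$ we have $\|J_{k,\ell}\|\le8\,\omega_{k,\ell}$ for every training input and every $w$ satisfying
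\begin{equation}\label{eq:near}
\sum_{v=1}^L\|A_v\|\le1\qquad\text{and}\qquad\max_v\|f_v-f_v^0\|_\rms\le c_1/\sqrt L .
\end{equation}
\end{lemma}

\begin{proof}
Fix an absolute constant $\mu_0\ge1$ with $\PP(\mu_{\{v-1,v\}}>\mu_0)\le1/4$, and let $\alpha=(2\mu_0)^{-4}$. Call a vector $f$ \emph{spread} if at most $\alpha m/2$ of its entries have modulus below $\alpha\|f\|_\rms/8$. A standard Gaussian vector is spread as soon as its norm is at most $2\sqrt m$ and at most $\alpha m/2$ of its entries have modulus below $\alpha/4$. By Chebyshev's inequality, this has probability at least $1-C/m$. The same bound holds for $f^0_v$ given $\Ff_{v-1}$, because its direction is uniform.

Call an even index $v$ \emph{good} if $\mu_{\{v-1,v\}}\le\mu_0$ and $f^0_{v-1},f^0_v$ are spread for all training inputs. Given $\Ff_{v-2}$, this has probability at least $3/4-Cn/m\ge1/2$.

Let $v\le\ell$ be good, and assume $\Ee_\ell$ and~\eqref{eq:near}. For $j\in\{v-1,v\}$, all but $\alpha m/2$ entries of $f_j^0$ have modulus at least $\alpha/(16\sqrt v)$. If $c_1$ is small enough, at most $\alpha m/2$ entries of $f_j-f_j^0$ have modulus above $\alpha/(32\sqrt v)$. Put $N_j=I-S_j$. Since $1-\phi'=\phi^2$, we get $N_j\succeq(c/v)(I-P_{j,I_j})$ for some set $I_j$ with $|I_j|\le\alpha m$. Lem.~\ref{lem:up} bounds the sum of the two projections by $\frac32I$, so
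\[
N_{v-1}+N_v\succeq\frac c{2v}\,I .
\]
For a unit vector $y$, let $y'=S_{v-1}y=y-N_{v-1}y$. Using $I-S_j^2\succeq N_j$ and $0\preceq N_j\preceq I$, we have
\[
1-\|S_vy'\|^2\ge\|N_{v-1}^{1/2}y\|^2+\|N_v^{1/2}y'\|^2,\qquad \|N_v^{1/2}y\|\le\|N_v^{1/2}y'\|+\|N_{v-1}^{1/2}y\| .
\]
Hence $y^\top(N_{v-1}+N_v)y\le3(1-\|S_vS_{v-1}y\|^2)$. This gives $\|S_vS_{v-1}\|\le1-c_2/v$ for an absolute constant $c_2\in(0,1)$, and then
\[
\|J_{v-2,v}\|\le(1-c_2/v)(1+2\|A_v\|)(1+\|A_{v-1}\|).
\]
Every layer $j$ outside a good pair contributes a factor at most $1+\|A_j\|$. Define $\omega_{k,\ell}$ as the product of $1-c_2/v$ over the good $v\in[k+2:\ell]$. Then $\|J_{k,\ell}\|\le\exp(2)\,\omega_{k,\ell}$. By successive conditioning, $\E\omega_{k,\ell}$ is at most the product of $1-c_2/(2v)$ over all even $v\in[k+2:\ell]$. This proves the claim with $\nu=c_2/8$.
\end{proof}

\subsection{Stability of the gradient}

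Write $\omega_\ell=\omega_{\ell,L}$ and $\Omega=1+\sum_{\ell=1}^L\omega_\ell/\ell$. We allow each layer to move in proportion to the bound on its own gradient, by considering the convex product set
\[
\Ww_R=\Big\{w\;:\;\|a-a^0\|\le R\ \text{ and }\ \|A_\ell\|\le\frac{R\,\omega_\ell}{\sqrt{\ell L}}\ \text{ for all }\ell\in[1:L]\Big\}.
\]

\begin{proposition}\label{prop:stable}
Let $\delta\in(0,1)$, $m\ge C_\delta n$ and $0<R\le1/(C_\delta n)$. With probability at least $1-\delta$, the event $\Ee$ holds, $\Omega\le C_\delta$, and for all $w\in\Ww_R$, all training inputs and all layers,
\begin{gather}
\|h_\ell\|\le C\sqrt{m/(\ell+1)},\qquad\|b_\ell\|\le C\omega_\ell,\label{eq:size}\\
\|\nabla F(w,x_i)-\nabla F(w^0,x_i)\|\le C_\delta\sqrt{ML}\;R\log^{3/2}(1/R).\label{eq:gradstab}
\end{gather}
\end{proposition}

\begin{proof}
Let $\Lambda=\log(1/R)$, which we may assume to be at least $4$. We denote by $\langle\cdot\rangle$ the average over the pairs $(v,j)\in[1:L]\times[1:m]$ of a layer and a neuron.

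\emph{Step 1: the good event.} Split $[1:L]$ into intervals $\Bb$ of length between $p$ and $2p$, where $p=\lfloor L^{1/3}\rfloor$. For each input let $\zeta_v=U_vz^0_v$ and
\[
X_{v,j}=\big(1+v(f^0_{v,j})^2\big)\,m\,\zeta_{v,j}^2/\omega_v^2 .
\]
With $r=2\Lambda+1$, define
\[
\Omega'=\sum_{\ell=1}^L\frac{\min\{1,\omega_\ell/R\}}{\ell},\qquad \Xi=1+\frac1L\sum_\Bb\mu_\Bb,\qquad H=\max_{i}\langle X(x_i)^r\rangle^{1/r}.
\]
Lem.~\ref{lem:contract} gives $\E\Omega\le C$ and $\E\Omega'\le\sum_\ell\ell^{-1}\min\{1,C(\ell/L)^{2\nu}/R\}\le C\Lambda$. Lem.~\ref{lem:up} gives $\E\Xi\le C$.

On $\Ee$, the entry $\zeta_{v,j}$ is the inner product of $z_L^0$ with an $\Ff_L$-measurable vector of norm at most $8\omega_v$. So $\sqrt m\,\zeta_{v,j}/\omega_v$ is sub-Gaussian given $\Ff_L$, with an absolute constant. By Lem.~\ref{lem:norm}, $\sqrt v f^0_{v,j}$ is also sub-Gaussian with an absolute constant. Hence $\|\one_\Ee X_{v,j}\|_{L^r}\le Cr^2$. Since $n\le1/R$, we get $\E[\one_\Ee H]\le Cn^{1/r}r^2\le C\Lambda^2$.

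By Markov's inequality and Lem.~\ref{lem:norm}, with probability at least $1-\delta$ the event $\Ee$ holds and each of $\Omega$, $\Xi$, $\Omega'/\Lambda$ and $H/\Lambda^2$ is at most $C/\delta$. The rest of the proof is deterministic. Fix an input and $w\in\Ww_R$, and note that $\sum_v\|A_v\|\le2R$.

\emph{Step 2: the feature displacement is small and varies slowly with the layer.} Let $\Delta_v=h_v-h_v^0$ and
\[
\tilde\Delta_v=U_v^\top(f_v-f_v^0)=\Delta_{v-1}+A_vh_{v-1}.
\]
The secant slopes of $\phi$ lie in $[0,1]$, so $\Delta_v=\tilde S_v\tilde\Delta_v$ for some $0\preceq\tilde S_v\preceq I$. Put $s_v=\|A_vh_{v-1}\|$ and $\bar s=\sum_vs_v$. Then $\|\Delta_v\|\le\|\tilde\Delta_v\|\le\bar s$, and Lem.~\ref{lem:norm} gives $\bar s\le\sqrt{3/2}\,R\Omega\sqrt{m/L}+2R\bar s$. Therefore
\[
\max_v\|\Delta_v\|\le\max_v\|f_v-f^0_v\|\le\bar s\le D\coloneqq2R\Omega\sqrt{m/L}.
\]
If $C_\delta$ is large enough, then $2R\Omega\le c_1$. So~\eqref{eq:near} holds, and~\eqref{eq:size} follows from Lem.~\ref{lem:norm} and~\ref{lem:contract}. Next, $(I-\tilde S_v)^2\preceq I-\tilde S_v^2$ gives
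\[
\|\Delta_v-\tilde\Delta_v\|^2\le\|\tilde\Delta_v\|^2-\|\Delta_v\|^2\le\|\Delta_{v-1}\|^2-\|\Delta_v\|^2+2Ds_v .
\]
The sum over $v$ is at most $2D^2$. Since $\sum_vs_v^2\le D^2$, we obtain
\begin{equation}\label{eq:qv}
\sum_{v=1}^L\|\Delta_v-\Delta_{v-1}\|^2\le6D^2 .
\end{equation}

\emph{Step 3: the displacement is spread over the neurons.} Let $Y_{v,j}=\sqrt m\,(g_v-g_v^0)_j/D$. Then $\sum_jY_{v,j}^2\le m$ and, because $|\phi|\le1$, also $|Y_{v,j}|\le\sqrt L/R$. For $s\ge1$, the set $I_v=\{j:|Y_{v,j}|>s\}$ has at most $m/s^2$ elements, and
\[
\langle Y^2\one_{|Y|>s}\rangle=\frac1{LD^2}\sum_v\|P_{v,I_v}\Delta_v\|^2 .
\]
On each interval $\Bb$, compare $\Delta_v$ with its value at the first index of $\Bb$. Lem.~\ref{lem:up} and the Cauchy--Schwarz inequality give
\[
\sum_{v\in\Bb}\|P_{v,I_v}\Delta_v\|^2\le2D^2(1+s^{-1/2}\mu_\Bb)+8p^2\sum_{v\in\Bb}\|\Delta_v-\Delta_{v-1}\|^2 .
\]
Summing over the intervals and using~\eqref{eq:qv}, we find $\langle Y^2\one_{|Y|>s}\rangle\le C\Xi\,(L^{-1/3}+s^{-1/2})$. With $\epsilon=1/\Lambda\le1/4$, it follows that
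\[
\langle|Y|^{2+\epsilon}\rangle=\int_0^{\sqrt L/R}\epsilon s^{\epsilon-1}\langle Y^2\one_{|Y|>s}\rangle\,\mathrm{d}s\le1+C\Xi\big(L^{\epsilon/2-1/3}R^{-\epsilon}+1\big)\le C\Xi .
\]
The exponent conjugate to $(2+\epsilon)/2$ is $r$, so H\"older's inequality yields
\begin{equation}\label{eq:XY}
\langle XY^2\rangle\le CH\Xi\le C_\delta\Lambda^2 .
\end{equation}

\emph{Step 4: the backward pass.} Let $d_v=z_v-z_v^0$ and $\xi_v=(g_v-g_v^0)\odot\zeta_v$. Since $\phi'=1-\phi^2$,
\[
U_v(b_v-b_v^0)=(1-g_v\odot g_v)\odot U_vd_v-g_v\odot\xi_v-g_v^0\odot\xi_v .
\]
We apply Cauchy--Schwarz entrywise to the first two terms, using $(1-g^2)^2+g^2\le1$ for $|g|\le1$. Together with the backward recursion, this gives
\[
\|b_v-b_v^0\|\le\sqrt{\|d_v\|^2+\|\xi_v\|^2}+\|g_v^0\odot\xi_v\|,\qquad\|d_{v-1}\|\le\|b_v-b_v^0\|+C\|A_v\| .
\]
For nonnegative numbers we have $\sqrt{(A+\sqrt B)^2+B'}\le A+\sqrt{B+B'}$. Starting from $\|d_L\|\le R$, a downward induction therefore shows that
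\[
\max_v\|b_v-b_v^0\|\le CR+\Big(\sum_v\|\xi_v\|^2\Big)^{1/2}+\sum_v\|g_v^0\odot\xi_v\| .
\]
Since $|g^0_{v,j}|\le|f^0_{v,j}|$, the definitions of $X$ and $Y$ give
\[
\sum_v\frac{\|\xi_v\|^2+v\|g_v^0\odot\xi_v\|^2}{\omega_v^2}\le\frac{LD^2}m\langle XY^2\rangle=4R^2\Omega^2\langle XY^2\rangle .
\]
We use $\omega_v\le1$ for the first sum above, and Cauchy--Schwarz with $\sum_v\omega_v^2/v\le\Omega$ for the second. By~\eqref{eq:XY}, we obtain $\max_v\|b_v-b_v^0\|\le C_\delta R\Lambda$. Combining this with~\eqref{eq:size},
\[
\|b_\ell-b_\ell^0\|\le C_\delta R\Lambda\min\{1,\omega_\ell/R\}.
\]
Finally, by~\eqref{eq:grad}, \eqref{eq:size} and $\|b^0_\ell\|\le1$,
\[
\frac{\|\nabla F(w,x_i)-\nabla F(w^0,x_i)\|^2}{ML}\le\frac{(2L+1)D^2}m+C\sum_\ell\frac{\|b_\ell-b_\ell^0\|^2}\ell\le C_\delta R^2(1+\Lambda^2\Omega')\le C_\delta R^2\Lambda^3 .\qedhere
\]
\end{proof}

\section{Global convergence}\label{sec:convergence}

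At initialization $b^0_{k+1}=z^0_k$, so~\eqref{eq:grad} gives
\[
\hat\Theta(w^0)(x,x')=\sum_{k=0}^Lz^0_k(x)^\top z^0_k(x')\,\hat r_k .
\]
The term $k=L$ comes from $a$, and the others come from the hidden layers. The next result compares this sum with $\Theta_L$ term by term.

\begin{proposition}\label{prop:ntk}
If $m\ge Cn$, then for any two training inputs $x,x'$, possibly equal,
\[
\E\Big[\one_\Ee\sum_{k=0}^L\big|z^0_k(x)^\top z^0_k(x')\,\hat r_k-\pi_{k,L}\,r_k\big|\Big]\le\frac{C\log m}{\sqrt m}.
\]
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $c_*=\min\{1/C_0,c_0/2\}$ and $R=K_\delta\,n/(\lambda\sqrt M)$, where $K_\delta\geq1$ is chosen below. Once $K_\delta$ is fixed, we take the constant in~\eqref{eq:width} large enough for all the smallness conditions that follow. Recall that $m\ge M$.

By Lem.~\ref{lem:norm}, $\E F(w^0,x_i)^2=\sigma^2L\,\E\hat q_L\le3/2$. Thus $\|e^0\|\le C_\delta\sqrt n$ with probability at least $1-\delta/3$. We apply Prop.~\ref{prop:stable} with $\delta/3$. We also apply Markov's inequality at level $\delta/3$ to Prop.~\ref{prop:ntk}, summed over all pairs of inputs. We work on the resulting event, which has probability at least $1-\delta$.

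Let $\mathcal J(w)$ be the matrix with rows $\nabla F(w,x_i)^\top/\sqrt{ML}$. Then $\mathcal J(w^0)\mathcal J(w^0)^\top$ is within $C_\delta n^2\log(m)/\sqrt m$ of $\Theta_L$, and in particular $\|\mathcal J(w^0)\|\le C\sqrt n$. By~\eqref{eq:gradstab}, for all $w,w'\in\Ww_R$,
\begin{equation}\label{eq:mixed}
\|\mathcal J(w)\mathcal J(w')^\top-\Theta_L\|\le C_\delta\frac{n^2\log^{3/2}M}{\lambda\sqrt M}\le\frac{c_0\lambda}2 .
\end{equation}
The same bound holds with $\Theta_L^\hid$ in place of $\Theta_L$ if the columns corresponding to $a$ are removed from $\mathcal J$.

\emph{Claims (i) and (ii).} Suppose that $w^s\in\Ww_R$ and $\|e^s\|\le(1-c_0\eta\lambda/2)^s\|e^0\|$ for all $s\le t$. By~\eqref{eq:grad} and~\eqref{eq:size}, for $s\le t$,
\begin{equation}\label{eq:step}
\|A_\ell^{s+1}-A^s_\ell\|\le\frac{C\eta\sqrt n\,\|e^s\|}{\sqrt M}\cdot\frac{\omega_\ell}{\sqrt{\ell L}},\qquad\|a^{s+1}-a^s\|\le\frac{C\eta\sqrt n\,\|e^s\|}{\sqrt M}.
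\end{equation}
Moreover $\eta\sum_{s\le t}\|e^s\|\le2\|e^0\|/(c_0\lambda)\le C_\delta\sqrt n/\lambda$, with a constant that does not depend on $K_\delta$. We can thus choose $K_\delta$ so that $w^{t+1}\in\Ww_R$. Integrating along the segment from $w^t$ to $w^{t+1}$, which lies in $\Ww_R$, gives
\[
e^{t+1}=e^t-\eta\int_0^1\mathcal J\big(w^t+u(w^{t+1}-w^t)\big)\mathcal J(w^t)^\top e^t\,\mathrm{d}u .
\]
By Lem.~\ref{lem:mf}, $\|I-\eta\Theta_L\|\le1-c_0\eta\lambda$. With~\eqref{eq:mixed}, we get $\|e^{t+1}\|\le(1-c_0\eta\lambda/2)\|e^t\|$. This closes the induction and proves (i). Claim (ii) follows from~\eqref{eq:mixed}.

\emph{Claim (iii).} Let $\tilde w\in\Ww_R$ have the hidden layers of $w^{t+1}$ and the output vector $a^t$. The right-hand side of the feature speed formula~\eqref{eq:fsf} equals $\sum_ie^t_i(F(w^t,x_i)-F(\tilde w,x_i))$. We integrate from $w^t$ to $\tilde w$ and use the hidden-layer version of~\eqref{eq:mixed} to get
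\begin{equation}\label{eq:lower}
\cos(\theta^t)\,\|B^t\|\,\|G^{t+1}-G^t\|\ge\tfrac12c_0\eta\lambda\|e^t\|^2,\qquad\text{where }\|B^t\|\le2\sigma\sqrt L\,\|e^t\| .
\end{equation}
Since $\phi$ is $1$-Lipschitz and $\sum_\ell\|A^{t+1}_\ell\|\le1$, each input satisfies $\|h_L^{t+1}-h_L^t\|\le C\sum_\ell\|A_\ell^{t+1}-A_\ell^t\|\,\|h^t_{\ell-1}\|$. By~\eqref{eq:size} and~\eqref{eq:step},
\begin{equation}\label{eq:upper}
\|G^{t+1}-G^t\|\le\frac{C\,\Omega\,\eta\,n\|e^t\|}{\sigma\sqrt L}.
\end{equation}
Inserting~\eqref{eq:upper} in~\eqref{eq:lower} gives $\cos(\theta^t)\ge c\lambda/(n\Omega)$. Using instead $\cos(\theta^t)\le1$ in~\eqref{eq:lower} gives $\|G^{t+1}-G^t\|\ge c\eta\lambda\|e^t\|/(\sigma\sqrt L)$. It remains to divide by $\|G^0\|$, which is $\asymp\sqrt{nm/L}$ on $\Ee$.
\end{proof}

\section{Conclusion}

The separation between orthogonal and Gaussian initialization, known for linear networks, also holds for tanh networks. With orthogonal weights the BFA remains non-degenerate during training, and the depth disappears from both the required width and the number of steps.

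The result has several limitations. We treat tanh without biases, and the output must be normalized by $\sqrt L$. At the mean-field scale, the relative feature updates are independent of width and depth, but they are small in terms of $\lambda/n$. We have not tried to optimize the exponent in~\eqref{eq:width}. Finally, Thm.~\ref{thm:gauss} concerns the variance $1/m$ and says nothing about Gaussian networks in the chaotic phase.

\appendix

\section{Proofs of the estimates at initialization}\label{app:init}

In this section we drop the superscript $0$, and a prime on a vector or a scalar refers to the input $x'$. We use the inequalities
\begin{equation}\label{eq:tanh}
\frac{t^2}{1+t^2}\le\phi(t)^2\le\frac{t^2}{1+\frac23t^2}.
\end{equation}
They follow from $\coth^2t=1+\sinh^{-2}t$, from $\sinh^2t\ge t^2$, and from the expansion
\[
\frac1{\sinh^2t}=\frac1{t^2}+\sum_{k\ge1}\frac{2(t^2-k^2\pi^2)}{(t^2+k^2\pi^2)^2}\ge\frac1{t^2}-\frac13 .
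\]
We also use Gaussian interpolation: if $\psi$ is smooth with bounded derivatives and $\tilde Q=Q+s(\hat Q-Q)$ with $Q,\hat Q\succeq0$ and $s\in[0,1]$, then
\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm ds}\E_{\Nn(0,\tilde Q)}\psi=\frac12\tr\big((\hat Q-Q)\,\E_{\Nn(0,\tilde Q)}\nabla^2\psi\big).
\end{equation}

\begin{proof}[Proof of Lem.~\ref{lem:mf}]
Let $V(q)=\E_{\Nn(0,q)}\phi^2$, so that $q_\ell=V(q_{\ell-1})$. The function $V$ is smooth on $[0,1]$, positive on $(0,1]$, and $V(q)=q-2q^2+O(q^3)$. Hence $\beta(q)=1/V(q)-1/q$ extends smoothly to $[0,1]$, with $\beta(0)=2$. By~\eqref{eq:tanh} and Jensen's inequality, $\beta\ge2/3$. From $1/q_\ell=1+\sum_{k<\ell}\beta(q_k)$ we get first $q_\ell\asymp1/(\ell+1)$, and then $1/q_\ell=2\ell+O(\log(\ell+2))$.

For a covariance $Q$ with diagonal entries $q,q'\le1$, let $\chi(Q)=\E_{\Nn(0,Q)}\phi'(u)\phi'(u')$. By compactness, $\chi(Q)\geq c$. Since $|\phi'(t)-1+t^2|\le Ct^4$,
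\begin{equation}\label{eq:chi}
\chi(Q)=1-q-q'+O(q^2+q'^2).
\end{equation}
Therefore $|\log(\chi_\ell(\ell+1)/\ell)|\le C\log(\ell+1)/\ell^2$. This is summable, which proves the claims on $\pi_{k,\ell}$. It follows that $|\Theta_L(x,x')|\le C_0$, so $\Theta_L\preceq C_0nI$.

Let $(u_i)_{i\le n}$ be a centered Gaussian vector with covariance matrix $r_{\ell-1}$. We have $\E\phi'(u_i)=1-q_\ell$. By Gaussian integration by parts, $\phi(u_i)-(1-q_\ell)u_i$ is uncorrelated with every $u_j$. Thus $r_\ell\succeq(1-q_\ell)^2r_{\ell-1}$, and the estimate on $q_\ell$ gives $r_k\succeq c\lambda I/(k+1)$ for $k\ge1$. By the Schur product theorem, the matrix $\pi_{k,L}$ is positive semidefinite, and for $k\ge1$,
\[
\pi_{k,L}\odot r_k\succeq\frac{c\lambda}{k+1}\,\pi_{k,L}\odot I\succeq\frac{c\lambda}{L+1}I .
\]
We sum over $k\in[1:L-1]$. The terms $k=0$ and $k=L$ are positive semidefinite, so the lower bound follows.
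\end{proof}

\begin{lemma}\label{lem:avg}
Let $U$ be Haar on $O(m)$. Let $h,h'\in\RR^m$ have Gram matrix $mQ$, where the diagonal entries of $Q$ are at most $q$. Let $s\in\{1,2\}$ and let $\psi\in C^1(\RR^2)$ satisfy $\psi(0)=0$ and $\|\nabla\psi(u)\|\le C\|u\|^{2s-1}$. Then
\[
\Big\|\frac1m\sum_{j=1}^m\psi\big((Uh)_j,(Uh')_j\big)-\E_{\Nn(0,Q)}\psi\Big\|_{L^4}\le\frac{Cq^s}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $Z\in\RR^{m\times2}$ be standard Gaussian and $Y=\sqrt m\,Z(Z^\top Z)^{-1/2}$. Then $(Uh,Uh')$ has the law of $YQ^{1/2}$. The quantity $\|Y-Z\|_F\le\|Z^\top Z-mI\|_F/\sqrt m$ has moments of each fixed order bounded uniformly in $m$, as do the rows $Y_j$ and $Z_j$. Replacing $Y$ by $Z$ changes the average by at most
\[
\frac{Cq^s}{\sqrt m}\,\|Y-Z\|_F\Big(\frac1m\sum_j(\|Y_j\|+\|Z_j\|)^{4s-2}\Big)^{1/2}.
\]
After this replacement, we have an average of i.i.d.\ terms with mean $\E_{\Nn(0,Q)}\psi$ and $L^4$ norm at most $Cq^s$.
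\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:norm}]
Let $\kappa_\ell=m\sum_jf_{\ell,j}^4/\|f_\ell\|^4$, and recall that $\|f_\ell\|^2=m\hat q_{\ell-1}$. Apply Jensen's inequality to the upper bound in~\eqref{eq:tanh} with uniform weights, and to the lower bound with weights $f_{\ell,j}^2/\|f_\ell\|^2$. This gives
\[
\frac23\le\frac1{\hat q_\ell}-\frac1{\hat q_{\ell-1}}\le\kappa_\ell .
\]
The left inequality proves the first claim. Given $\Ff_{\ell-1}$, the direction of $f_\ell$ is uniform. Hence the $\kappa_\ell$ are i.i.d., with $\|\kappa_\ell\|_{L^8}\le C$ and mean $3m/(m+2)$. This proves the second claim. By Lem.~\ref{lem:avg}, their variance is at most $C/m$. Doob's inequality for the reverse martingale of sample means shows that, with probability at least $1-C/m$, we have $\kappa_1+\dots+\kappa_k\le4k$ for all $k$. A union bound over the inputs concludes the proof.
\end{proof}

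\begin{proof}[Proof of Prop.~\ref{prop:gram}]
Let $\hat Q_\ell$ be the matrix with diagonal $(\hat q_\ell,\hat q'_\ell)$ and off-diagonal entries $\hat r_\ell$. By orthogonality, $f_\ell^\top f'_\ell/m=\hat r_{\ell-1}$ exactly. We apply Lem.~\ref{lem:avg} conditionally on $\Ff_{\ell-1}$, with $\psi=\phi(u)\phi(u')-uu'$ and $s=2$, and obtain
\begin{equation}\label{eq:onestep}
\big\|\hat r_\ell-\E_{\Nn(0,\hat Q_{\ell-1})}\phi(u)\phi(u')\big\|_{L^4}\le\frac C{\ell^2\sqrt m}.
\end{equation}

\emph{Norms.} By~\eqref{eq:onestep} with $x=x'$, Lem.~\ref{lem:norm} and H\"older's inequality, $\|1/\hat q_\ell-1/V(\hat q_{\ell-1})\|_{L^2}\le C/\sqrt m$. Let $\epsilon_\ell=1/\hat q_\ell-1/q_\ell$. Since $\beta$ is Lipschitz, $|\beta(\hat q_{\ell-1})-\beta(q_{\ell-1})|\le C|\epsilon_{\ell-1}|/\ell^2$. Hence
\[
\|\epsilon_\ell\|_{L^2}\le(1+C/\ell^2)\|\epsilon_{\ell-1}\|_{L^2}+C/\sqrt m .
\]
This gives $\|\epsilon_\ell\|_{L^2}\le C\ell/\sqrt m$. Setting $E_\ell=|\hat q_\ell-q_\ell|+|\hat q'_\ell-q_\ell|$, we deduce that
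\begin{equation}\label{eq:diag}
\|E_\ell\|_{L^2}\le\frac C{(\ell+1)\sqrt m}.
\end{equation}

\emph{Inner products, with a factor $\log\ell$.} Apply~\eqref{eq:interp} to $\psi=\phi(u)\phi(u')$ between $Q_{\ell-1}$ and $\hat Q_{\ell-1}$. The diagonal entries of $\E\nabla^2\psi$ are $O(1/\ell)$, because $|\phi''(t)|\le2|t|$. The off-diagonal entry is $\chi(\tilde Q)$, which is at most $\chi_\ell+E_{\ell-1}+C/\ell^2$ by~\eqref{eq:chi}. Since $|\hat r_{\ell-1}-r_{\ell-1}|\le C/\ell$, Eqs.~\eqref{eq:onestep} and~\eqref{eq:diag} give
\[
\|\hat r_\ell-r_\ell\|_{L^2}\le(\chi_\ell+C/\ell^2)\|\hat r_{\ell-1}-r_{\ell-1}\|_{L^2}+\frac C{\ell^2\sqrt m}.
\]
By Lem.~\ref{lem:mf} and $\chi_\ell\ge c$, we get $\|\hat r_\ell-r_\ell\|_{L^2}\le C\log(\ell+2)/((\ell+1)\sqrt m)$. This proves the proposition for $\ell\le m$.

Consider the correlations $\hat\gamma_\ell=\hat r_\ell/\sqrt{\hat q_\ell\hat q'_\ell}$ and $\gamma_\ell=r_\ell/q_\ell$. They satisfy
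\begin{equation}\label{eq:corr}
|\hat r_\ell-r_\ell-q_\ell(\hat\gamma_\ell-\gamma_\ell)|\le E_\ell,\qquad\text{so}\qquad\|\hat\gamma_\ell-\gamma_\ell\|_{L^2}\le\frac{C\log(\ell+2)}{\sqrt m}.
\end{equation}

\emph{The directions freeze.} Let $\bar h_\ell=h_\ell/\|h_\ell\|$. Given $\Ff_{\ell-1}$, its law is invariant under the orthogonal maps that fix $h_{\ell-1}$. Therefore $\E[\bar h_\ell\mid\Ff_{\ell-1}]=(1-\rho_\ell)\bar h_{\ell-1}$, where
\[
\rho_\ell=\tfrac12\E\big[\|\bar h_\ell-\bar h_{\ell-1}\|^2\mid\Ff_{\ell-1}\big]\le2\,\E\Big[\frac{\|\phi(f_\ell)-f_\ell\|^2}{\|f_\ell\|^2}\;\Big|\;\Ff_{\ell-1}\Big]\le C\hat q_{\ell-1}^2\le\frac C{\ell^2}.
\]
Here we used $|\phi(t)-t|\le|t|^3/3$. For $1\le k\le\ell$, it follows that $\E\,\bar h_k^\top\bar h_\ell\ge1-C/k$, and hence $\|\hat\gamma_\ell-\hat\gamma_k\|_{L^2}\le C/\sqrt k$. Letting $m\to\infty$ in~\eqref{eq:corr} at fixed $k$ and $\ell$ shows that also
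\begin{equation}\label{eq:cauchy}
|\gamma_\ell-\gamma_k|\le C/\sqrt k .
\end{equation}
For $\ell>m$, take $k=m$. The triangle inequality gives $\|\hat\gamma_\ell-\gamma_\ell\|_{L^2}\le C\log(m)/\sqrt m$. We conclude with~\eqref{eq:diag} and the first inequality in~\eqref{eq:corr}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:ntk}]
Fix $k$. For $v\ge k$, let $\Pi_v=J_{k,v}(x)J_{k,v}(x')^\top$ and $\tau_v=\tr(\Pi_v)/m$, so that $\tau_k=1$. By Lem.~\ref{lem:contract}, the variable $\one_{\Ee_v}\|\Pi_v\|$ has $L^2$ norm at most $C((k+1)/(v+1))^\nu$. We will use that, for a fixed matrix $\Pi$ and $u$ uniform on the sphere, $u^\top\Pi u$ has mean $\tr(\Pi)/m$ and variance at most $2\|\Pi\|^2/m$.

Let $v>k$, let $u_1,\dots,u_m$ be the rows of $U_v$, and let $\psi_j=1-\phi'(f_{v,j})\phi'(f'_{v,j})$. Then $\tau_v=\frac1m\sum_j(1-\psi_j)u_j^\top\Pi_{v-1}u_j$, while $\tau_{v-1}=\frac1m\sum_ju_j^\top\Pi_{v-1}u_j$. Hence
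\[
\tau_v-\chi_v\tau_{v-1}=\Big(1-\chi_v-\frac1m\sum_j\psi_j\Big)\tau_{v-1}-\frac1m\sum_j\psi_j\big(u_j^\top\Pi_{v-1}u_j-\tau_{v-1}\big).
\]
The first bracket has $L^2$ norm at most $C\log(m)/(v\sqrt m)$. This follows from Lem.~\ref{lem:avg} with $s=1$, from Prop.~\ref{prop:gram}, and from the fact that $Q\mapsto\chi(Q)$ is Lipschitz by~\eqref{eq:interp}. For the second term, $0\le\psi_j\le f_{v,j}^2+f_{v,j}'^2$ gives $\|\psi_j\|_{L^2}\le C/v$. Also, each $u_j$ is uniform on the sphere and independent of $\one_{\Ee_{v-1}}\Pi_{v-1}$. Since $\Ee\subset\Ee_{v-1}$, the Cauchy--Schwarz inequality yields
\[
\E\big[\one_\Ee|\tau_v-\chi_v\tau_{v-1}|\big]\le\frac{C\log m}{v\sqrt m}\Big(\frac{k+1}v\Big)^\nu .
\]
We multiply by $\pi_{v,L}\le Cv/L$ and sum over $v\in[k+1:L]$ to bound $\tau_L-\pi_{k,L}$. Moreover $z_k^\top z_k'=z_L^\top\Pi_Lz_L$, where $z_L$ is uniform and independent of $\Ff_L$, so the variance bound applies once more. Altogether,
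\[
\E\big[\one_\Ee|z_k^\top z'_k-\pi_{k,L}|\big]\le\frac{C\log m}{\sqrt m}\Big(\frac{k+1}{L}\Big)^\nu .
\]
Using $|\hat r_k|\le C/(k+1)$, $\pi_{k,L}\le C(k+1)/L$ and Prop.~\ref{prop:gram}, the expectation in the statement is at most
\[
\frac{C\log m}{\sqrt m}\sum_{k=0}^L\Big(\frac{(k+1)^{\nu-1}}{L^\nu}+\frac1L\Big)\le\frac{C\log m}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:commute}]
The limit $\gamma_\infty$ exists by~\eqref{eq:cauchy}. By Lem.~\ref{lem:mf}, the quantity $(L+1)\pi_{k,L}\,r_k$ is bounded and tends to $\gamma_\infty/2$ as $k\to\infty$, uniformly in $L\ge k$. Averaging over $k$ gives $\Theta_L\to\gamma_\infty/2$, and hence $\gamma_\infty\succeq2c_0\lambda I$. The last claim follows from Thm.~\ref{thm:main}(ii).
\end{proof}

\section{The lower bound for Gaussian initialization}\label{app:gauss}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
We show that the gradient is exponentially small on a ball of inverse polynomial radius around $w^0$. In this proof, $T_\ell=\mathrm{diag}(\phi'(f_\ell))W_\ell$ and $J_{k,\ell}=T_\ell\cdots T_{k+1}$.

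For a unit vector $u$, the mean of $\|W^0_\ell u\|$ is less than $1$ and equals $1-\frac1{4m}+O(m^{-2})$. It is therefore at most $\rho\coloneqq\exp(-4c/m)$ for an absolute constant $c>0$, which we take small enough that $\rho\ge1/2$. Since $|\phi'|\le1$ and $|\phi(t)|\le|t|$, conditioning layer by layer gives $\E\|g_\ell^0\|\le\sqrt m\rho^\ell$. Applied to each column, it also gives $\E\|J^0_{k,\ell}\|\le m\rho^{\ell-k}$. Let $P=10nmL^2/\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all inputs and all $k\le\ell$,
\[
\|g^0_\ell\|\le P\rho^\ell,\qquad\|J^0_{k,\ell}\|\le P\rho^{\ell-k},\qquad\|W_\ell^0\|\le P .
\]

Suppose that each block of $w$ is within $P^{-10}$ of its initial value, and let $\Delta_\ell=g_\ell-g_\ell^0$. We show by induction that $\|\Delta_\ell\|\le P^{-6}\rho^\ell$. If this holds at index $k-1$, then $\|g_{k-1}\|\le2P\rho^{k-1}$ and $\|f_k-f_k^0\|\le3P^{-5}\rho^{k-1}$. Since $|\phi''|\le1$, Taylor's formula gives $\Delta_k=T_k^0\Delta_{k-1}+\xi_k$ with
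\[
\|\xi_k\|\le P^{-10}\|g_{k-1}\|+\|f_k-f_k^0\|^2\le6P^{-9}\rho^k .
\]
Hence $\|\Delta_\ell\|\le\sum_{k\le\ell}\|J^0_{k,\ell}\|\|\xi_k\|\le6LP^{-8}\rho^\ell\le P^{-6}\rho^\ell$, which closes the induction.

It follows that $\|T_k-T_k^0\|\le4P^{-4}$ for all $k$. Expanding the product $J_{k,L}$ in these differences gives
\[
\|J_{k,L}\|\le P\rho^{L-k}(1+8P^{-3})^L\le2P\rho^{L-k}.
\]
Thus $|F(w,x_i)|$ and the norm of each block of $\nabla F(w,x_i)$ are at most $\epsilon\coloneqq16\sigma\sqrt L\,P^2\rho^L$. If $L\ge Cm\log(nL/\delta)$ with $C$ large enough, then $32n\sqrt L\,P^{12}\le\exp(cL/m)$. Together with $\sigma\le\exp(cL/m)$, this gives
\[
2n\epsilon\,\exp(2cL/m)\le P^{-10}.
\]
In particular $\epsilon\le1/2$. While the iterates are in the ball, one GD step moves each block by at most $2n\epsilon\exp(cL/m)$. They therefore remain in the ball for all $t\le\exp(cL/m)$. During this time $|F(w^t,x_i)|\le1/2$ for all $i$, so $\Ll(w^t)\ge n/8$.
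\end{proof}

\end{document}
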